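\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\no}{\mathit{not}\,}
\newcommand{\ar}{\leftarrow}
\newcommand{\que}{\,?\!-}
\newcommand{\SEM}{\mathit{SEM}}
\newcommand{\rel}{\mathit{rel\_rul}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\C}{\mathcal{C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Table Size and Treewidth in\\ Resource-Based Answer Set Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Costantini and Formisano proposed a tabled query-answering procedure for resource-based answer set semantics (RAS), under which no program is inconsistent. We determine how much a table has to store. Let a propositional normal program be divided into two parts that share $k$ atoms. Up to a factor polynomial in $k$, a table from which the two parts can verify a query separately needs $F_k$ bits in the worst case, and that many suffice. Here $F_k\sim k!/(2(\ln 2)^{k+1})$ is the ordered Bell number. For ordinary answer sets, $O(k\log k)$ bits are enough. The lower bound is unconditional. It holds for every semantics that assigns to each program a nonempty antichain of consistently supported sets which includes all its answer sets. We also give reductions in both directions between RAS queries at treewidth $k$ and propositional satisfiability at treewidth $F_k$, again up to a factor polynomial in $k$.
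\end{abstract}

\section{Introduction}

Under the answer set semantics \cite{GL88}, a single odd cycle can leave a program without answer sets. The outcome of a query may therefore depend on rules that the query never calls, which is an obstacle to goal-oriented computation in answer set programming (ASP). Resource-based answer set semantics (RAS) \cite{CF15} removes the obstacle. It still requires every true atom to have a derivation, but it asks only that the set of true atoms be maximal, and not that it satisfy every rule.

Costantini and Formisano \cite{CF16} built a top-down procedure on this semantics, called RAS-XSB-resolution. As in \cite{CW93}, each call carries a set of negative literals, its \emph{negative context}. A \emph{table} of literals records what has been proved or assumed, and it is kept from one query to the next. The approach rests on Relevance and Modularity \cite{Dix95}. By Modularity, a self-contained subprogram affects the rest of the program only through the truth values of its atoms. Efficiency is left to future work in \cite{CF16}, with the remark that the complexity is the same as for ASP.

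A top-down procedure must also work inside cycles, where two parts of the program call each other. There, truth values are not enough. Consider the programs
\[
\Pi_1=\{b\ar a.\},\qquad \Pi_2=\{a.\ \ c\ar a,b.\},\qquad
\Pi_1'=\{b\ar c.\},\qquad \Pi_2'=\{c.\ \ a\ar c,b.\}.
\]
Both $\Pi_1\cup\Pi_2$ and $\Pi_1'\cup\Pi_2'$ derive $a$, $b$ and $c$, while $\Pi_1\cup\Pi_2'$ derives only $c$. In ASP the remedy is cheap: one records the order in which the shared atoms are derived. In RAS one must also certify that no larger set has a derivation, in any order. We show that this cannot be done economically, either in RAS or in any semantics with the same basic properties.

The closest earlier work concerns programs of small treewidth $k$. Consistency can be decided in time $2^{O(k\log k)}n^{O(1)}$ for normal programs \cite{FH19}, and in time $2^{2^{O(k)}}n^{O(1)}$ for disjunctive ones \cite{JPW09}. Both bounds are optimal under the Exponential Time Hypothesis (ETH) \cite{IPZ01}; see \cite{Hec22,LM17}. Hecher \cite{Hec23} encodes assignments as orders of derivation, and so reduces satisfiability at treewidth $w$ to normal programs of treewidth $O(w/\log w)$. He infers that, under ETH, projected counting for normal programs depends on treewidth more steeply than counting for disjunctive programs. A related use of orders appears for two-way alternating automata in \cite{GO14}. We borrow this idea. The cited bounds leave a constant factor in front of $k\log k$ undetermined, whereas ours determine the relevant number of orders up to a polynomial in $k$. Classes of extensions of the answer set semantics are studied in \cite{AP14}, with regard to their structural properties. Hardness for the second level of the polynomial hierarchy is known for particular semantics based on maximality, such as preferred extensions \cite{DB02}.

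Let $F_k$ be the number of ordered partitions of a set with $k$ elements. Our results are the following.
\begin{itemize}
\item Across $k$ shared atoms, $8F_k+2k^2$ bits of table suffice for RAS, and for $k\ge8$ at least $F_k/(16k^7)$ bits are necessary. The model of tabling (Definition~\ref{def:scheme}) places no limit on computing time.
\item The lower bound uses only four properties: existence, consistent support, inclusion of the answer sets, and being an antichain. If any one is dropped, some semantics with the other three needs only $2^{O(k)}$ bits.
\item RAS has no rule-by-rule translation with boundedly many auxiliary atoms per atom, even into disjunctive ASP.
\item RAS queries at treewidth $k$ reduce to satisfiability at treewidth $O(kF_k)$, in time polynomial in the input and in $F_k$. Conversely, 3-SAT at treewidth $F_k/k^{O(1)}$ reduces in polynomial time to RAS queries at treewidth $k$.
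\end{itemize}

Section~\ref{sec:back} recalls the semantics. Section~\ref{sec:main} defines tabling schemes and states the results, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix. Programs are finite, propositional, normal and without constraints, unless stated otherwise.

\section{Background on Resource-based Answer Sets}\label{sec:back}

A rule has the form $a\ar b_1,\dots,b_m,\no c_1,\dots,\no c_n$. The $b_i$ form its positive body and the $c_j$ its negative body. A set of atoms written in a body stands for the conjunction of its members. We write $S_\Pi$ for the set of atoms of a program $\Pi$.

\begin{definition}
A \emph{derivation} of a set $M$ from $\Pi$ is a list of the atoms of $M$, each with a rule of $\Pi$ having that atom as head, such that the positive body of the rule occurs earlier in the list and its negative body is disjoint from $M$. A set is \emph{consistently supported} if it has a derivation. An inclusion-maximal consistently supported set is called an \emph{MCS}.
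\end{definition}

The answer sets of $\Pi$ are exactly its consistently supported classical models. The ternary odd cycle
\[
s_0\ar\no s_1.\qquad s_1\ar\no s_2.\qquad s_2\ar\no s_0.
\]
has no answer set, and its MCSs are $\{s_0\}$, $\{s_1\}$ and $\{s_2\}$. Up to renaming, this is the vacation example of \cite{CF16}. It will be a part of all our hard programs.

The \emph{dependency graph} of $\Pi$ has an edge from the head of each rule to each atom of its body. A \emph{component} is a strongly connected component of this graph. A body literal is \emph{external} if its atom is not in the component of the head. For $M\subseteq S_\Pi$, the program $\Pi[M]$ is obtained by deleting the rules with an external literal that is false in $M$, and then deleting the remaining external literals.

\begin{definition}\label{def:ras}
A set $M\subseteq S_\Pi$ is a \emph{resource-based answer set} of $\Pi$ if it is an MCS of $\Pi[M]$.
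\end{definition}

Thus one goes through the components from the bottom up, simplifies each by the choices already made, and picks an MCS of the result. This is our reading of the layered definition in \cite[App.~B]{CF16}, with the components as layers. The semantics is also described, in \cite[App.~B]{CF16} and in \cite{Cos19}, as the collection of all MCSs of the whole program. The two descriptions differ: $\{a\}$ is an MCS of $\{b.\ \ a\ar\no b.\}$, but it does not satisfy Definition~\ref{def:ras}. We call the two semantics RAS and MCS, and we treat both. Our lower bounds do not depend on such details, as they use only properties that \cite{CF16} attributes to the semantics.

A \emph{semantics} $\SEM$ assigns to each program $\Pi$ a family of subsets of $S_\Pi$, its \emph{intended sets}. A \emph{query} is a set of literals. It \emph{succeeds} if some intended set satisfies all of them. This is the condition that the contextual queries of \cite{CF16} are meant to decide.

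\begin{definition}
A semantics is \emph{RAS-like} if, for every program,
\begin{itemize}
\item[(E)] there is an intended set;
\item[(S)] every intended set is consistently supported;
\item[(X)] every answer set is an intended set;
\item[(A)] no intended set is a proper subset of another.
\end{itemize}
\end{definition}

Let $\rel(\Pi;a)$ consist of the rules whose head is $a$ or is reachable from $a$ in the dependency graph. A semantics enjoys \emph{Relevance} \cite{Dix95} if each of the queries $\que a$ and $\que\no a$ has the same outcome in $\Pi$ as in $\rel(\Pi;a)$.

\begin{proposition}\label{prop:like}
RAS and MCS are RAS-like, and so is the semantics given by the sets of true atoms of the regular models \cite{YY94}. RAS enjoys Relevance.
\end{proposition}

\section{Tabling across Cycles}\label{sec:main}

Fix a set $K$ of $k$ atoms. A \emph{cut} over $K$ is a pair $(\Pi_1,\Pi_2)$ of programs whose common atoms all belong to $K$. We put $V_i=S_{\Pi_i}\cup K$ and speak of \emph{side} $1$ and \emph{side} $2$. Cycles may cross the cut.

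\begin{definition}[Tabling scheme]\label{def:scheme}
A \emph{tabling scheme with $b$ bits} for $\SEM$ over $K$ is a pair of relations $\mathit{Ok}_1,\mathit{Ok}_2$ with the following property. For every cut $(\Pi_1,\Pi_2)$ over $K$ and all queries $Q_i$ over $V_i$, the query $Q_1\cup Q_2$ succeeds in $\Pi_1\cup\Pi_2$ iff some \emph{table} $\tau\in\{0,1\}^b$ satisfies both $\mathit{Ok}_1(\Pi_1,Q_1,\tau)$ and $\mathit{Ok}_2(\Pi_2,Q_2,\tau)$.
\end{definition}

The definition is deliberately generous. The table may be guessed, so backtracking is free. Each side may use unlimited time and private memory. A procedure that alternates between the two sides gives a scheme whose table is the transcript of what they exchange in a successful run.

If no atom of $K$ is a head in $\Pi_2$, then under RAS the $k$ truth values are a sufficient table. This is Modularity. For arbitrary cuts we need the following objects.

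\begin{definition}[Schedule]
A \emph{schedule} over $K$ is a sequence $\alpha=(B_1,\dots,B_m)$, $m\ge0$, of disjoint nonempty subsets of $K$, called \emph{blocks}. Each block is \emph{owned} by one side, and consecutive blocks have different owners. We put $\dom\alpha=B_1\cup\dots\cup B_m$ and
\[
R_i(\alpha)=\{\,a\ar B_1\cup\dots\cup B_{j-1}\ :\ a\in B_j \text{ and side $i$ owns } B_j\,\}.
\]
\end{definition}

A schedule says how the two sides take turns in a derivation, and $R_i(\alpha)$ is what side $i$ promises to do. In the example of the Introduction, $\Pi_i=R_i(\alpha)$ for $\alpha=(\{a\},\{b\},\{c\})$, with side $2$ owning the first block. There are fewer than $4F_k$ schedules over $K$ (Appendix~\ref{app:back}). For ASP, a table needs only to name one schedule. For RAS we spend two bits on each.

\subsection{Properties of Tabling Schemes}\label{sec:tables}

\begin{theorem}\label{thm:upper}
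RAS and MCS have tabling schemes with at most $8F_k+2k^2$ bits over $k$ shared atoms.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\SEM$ be RAS-like and let $k\ge8$. Every tabling scheme for $\SEM$ over $k$ shared atoms has at least $F_k/(16k^7)$ bits. This holds even if the query is a single negative literal. For RAS it also holds if the query is a single atom.
\end{theorem}

So no RAS-like semantics has tables smaller than those of RAS by more than a polynomial in $k$.

The theorem also limits the form that tables can take. Suppose that an entry consists of a shared atom and a bounded number of sets of shared literals, such as a negative context, a guard, or the current hypotheses. These are the kinds of data used in \cite{CF16}. There are $2^{O(k)}$ possible entries, so any set of them fits in $2^{O(k)}$ bits. Since $F_k\ge k!$, for large $k$ such a set cannot be a full record of the interaction between the two sides.

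All four properties are needed in Theorem~\ref{thm:lower}.

\begin{proposition}\label{prop:small}
Over $k$ shared atoms, there are tabling schemes with
\begin{itemize}
\item[(a)] $\lceil\log_2(4F_k)\rceil$ bits for the answer sets, also in the presence of constraints, and for the semantics of all consistently supported sets;
\item[(b)] $k+2^k$ bits for the minimal classical models, and for the answer sets of disjunctive programs with constraints;
\item[(c)] $0$ bits for the semantics whose only intended set is $\emptyset$.
\end{itemize}
\end{proposition}

On normal programs, answer sets lack only (E), and the consistently supported sets lack only (A). Minimal models lack only (S), and the semantics in (c) lacks only (X).

One might try to implement RAS on top of an ASP solver. Call a translation \emph{$f$-local} if for every $K$ there are a set $K'$ of at most $f(|K|)$ atoms and maps $T_1,T_2$ with the following property. For every cut over $K$ and all queries, the programs $T_1(\Pi_1,Q_1)$ and $T_2(\Pi_2,Q_2)$ form a cut over $K'$, and their union has an answer set iff $Q_1\cup Q_2$ succeeds in $\Pi_1\cup\Pi_2$. These programs may contain constraints and may be of any size. A rule-by-rule translation is $O(k)$-local if it uses boundedly many global atoms, boundedly many auxiliary atoms for each atom, and any number of atoms private to each rule.

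\begin{corollary}\label{cor:trans}
An $f$-local translation of a RAS-like semantics into disjunctive programs has $f(k)\ge k\log_2k-O(k)$. One into normal programs has $f(k)\ge F_k/k^{O(1)}$.
\end{corollary}

\subsection{Properties of Query Answering at Small Treewidth}\label{sec:time}

The same number governs running time. Tree decompositions of programs and formulas are recalled in Appendix~\ref{app:back}. Below, $n$ is the size of the input, including the decomposition.

\begin{theorem}\label{thm:tosat}
Let $\SEM$ be RAS or MCS. Given a program with a tree decomposition of width at most $k$, and a query, one can compute in time $(nF_{k+1})^{O(1)}$ a CNF formula with a tree decomposition of width at most $37F_{k+1}$, such that the formula is satisfiable iff the query succeeds.
\end{theorem}

\begin{theorem}\label{thm:fromsat}
Let $\SEM$ be MCS, or any RAS-like semantics that enjoys Relevance. Let $\varphi$ be a 3-CNF formula given with a tree decomposition of width $w$, and let $h$ be the least positive integer with $F_h\ge2h^3(w+1)$. One can compute in polynomial time a program with a tree decomposition of width at most $h+22$, and an atom $g$, such that $\que\no g$ succeeds iff $\varphi$ is satisfiable. For RAS the query can be taken to be an atom.
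\end{theorem}

In the proof, the schedules over $h$ atoms serve as a memory of $F_h/h^3$ cells. A cell can be written, read, erased and reused, at the cost of a constant number of further atoms in each bag.

\begin{corollary}\label{cor:time}
Under RAS and MCS, query answering is $\Sigma_2^p$-complete. Given a tree decomposition of width at most $k$, it takes time $2^{O(F_{k+1})}n^{O(1)}$. For every semantics as in Theorem~\ref{thm:fromsat}, query answering is $\Sigma_2^p$-hard, and
\begin{itemize}
\item[(a)] time $2^{O(F_k/k^{27})}n^{O(1)}$ is impossible, unless 3-SAT can be solved in time $2^{o(w)}n^{O(1)}$ given a tree decomposition of width $w$;
\item[(b)] time $2^{2^{o(k\log k)}}n^{O(1)}$ is impossible, unless $\mathrm{NP}\subseteq\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{n^\varepsilon})$.
\end{itemize}
\end{corollary}

In particular, the remark in \cite{CF16} that RAS has the complexity of ASP does not hold for query answering, unless the polynomial hierarchy collapses to NP. The exception in (a) would contradict ETH. A refutation of ETH has recently been claimed (see \cite{DL26}), so we stress that none of our four theorems depends on a complexity hypothesis.

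\section{Concluding Remarks}\label{sec:concl}

Modularity lets a table of $k$ literals stand for a lower part of a program. We have shown what it costs to extend this to cuts through cycles: $F_k$ bits, up to a polynomial in $k$. A change in the definition of RAS cannot lower the cost as long as properties (E), (S), (X) and (A) are kept.

These are worst-case bounds. The programs in Theorem~\ref{thm:lower} are large compared with the number of shared atoms, as they must be, since a table could otherwise contain one side outright. They also have rule bodies whose length grows with $k$, and positive cycles across the cut. Our results do not exclude much smaller tables for restricted classes of programs. We leave open which natural classes admit them, and what the exact polynomial factor is between Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\appendix

\section{Background on Treewidth and Ordered Bell Numbers}\label{app:back}

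A \emph{tree decomposition} of a program is a tree with a \emph{bag} $\chi(t)$ of atoms at each node $t$. The atoms of each rule must lie together in some bag, and the nodes whose bags contain a given atom must form a nonempty subtree. The \emph{width} is the largest size of a bag, minus one. The \emph{treewidth} is the least width of a decomposition. For a CNF formula, variables and clauses replace atoms and rules. By duplicating bags, we assume that the tree is rooted and that each node has at most two children. Given a decomposition of width $w$, satisfiability can be decided in time $2^wn^{O(1)}$ \cite{SS10}.

The numbers $F_0,F_1,\dots$ begin $1,1,3,13,75,541$, and $F_k\sim k!/(2(\ln2)^{k+1})$ \cite{Wilf}. Clearly $k!\le F_k\le k^k$. For $k\ge1$ we have
\[
kF_{k-1}\le F_k\le 2kF_{k-1}.
\]
The first inequality counts the partitions whose first block is a singleton. For the second, a new element can join one of at most $k-1$ blocks, or form a new block in one of at most $k$ places. Choosing the first block gives $F_k=\sum_{j<k}\binom kjF_j$. Hence the subsets of a $k$-set have $2F_k$ ordered partitions in all. Each nonempty one admits two assignments of owners, so there are $4F_k-1$ schedules for $k\ge1$. For $k=0$ there is only the empty schedule.

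\section{Proofs from Section~\ref{sec:back}}

\begin{proof}[Proof of Proposition~\ref{prop:like}]
Every answer set $M$ is an MCS. Indeed, suppose that $N\supsetneq M$ has a derivation. Its first atom outside $M$ has a rule whose body is true in $M$, and this is impossible because $M$ is a model. As $\emptyset$ is consistently supported, MCS is RAS-like.

For RAS, list the components as $C_1,\dots,C_r$ so that no edge leads to a later component. The program $\Pi[M]$ is a disjoint union of programs $\Pi[M]_j$ over $C_j$, and $\Pi[M]_j$ depends only on the part of $M$ in earlier components. So $M$ is a resource-based answer set iff each $M\cap C_j$ is an MCS of $\Pi[M]_j$. Choosing these sets in turn gives (E).

By restricting and concatenating derivations, a set $N$ is consistently supported by $\Pi$ iff each $N\cap C_j$ is consistently supported by $\Pi[N]_j$. This gives (S). Suppose that a resource-based answer set $M$ is a proper subset of a consistently supported set $N$. At the first component $C_j$ where they differ we have $\Pi[M]_j=\Pi[N]_j$, so $M\cap C_j$ is not maximal. This contradiction gives (A). An answer set $M$ of $\Pi$ is a consistently supported model of $\Pi[M]$, hence an MCS of it. This gives (X).

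The atoms reachable from an atom $a$, together with $a$, form a union of components, and these can be listed first. The resource-based answer sets of $\rel(\Pi;a)$ are therefore exactly the restrictions of those of $\Pi$. This gives Relevance.

Finally, let $\Gamma$ be the Gelfond--Lifschitz operator. The sets of true atoms of the regular models are the maximal sets $T$ with $T=\Gamma(\Gamma(T))\subseteq\Gamma(T)$. The true atoms of the well-founded model satisfy this condition, so (E) holds, and (A) is immediate. A set $T$ satisfying the condition is derived by rules whose negative bodies avoid $\Gamma(T)\supseteq T$, so (S) holds. Answer sets satisfy the condition and are MCSs, so (X) holds.
\end{proof}

\section{Proofs from Section~\ref{sec:tables}}

\subsection{Upper bounds}

\begin{lemma}\label{lem:glue}
Let $S_{\Pi_i}\subseteq V_i$ for $i=1,2$, let $V_1\cap V_2=K$, and let $N\subseteq V_1\cup V_2$. Put $N_i=N\cap V_i$. Then $N$ is consistently supported by $\Pi_1\cup\Pi_2$ iff there is a schedule $\alpha$ with $\dom\alpha=N\cap K$ such that $N_1$ is consistently supported by $\Pi_1\cup R_2(\alpha)$ and $N_2$ is consistently supported by $\Pi_2\cup R_1(\alpha)$.
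\end{lemma}

\begin{proof}
Take a derivation of $N$, and attribute each atom to a side that contains its rule. Divide the sublist of the atoms in $K$ into maximal runs attributed to the same side. These runs form a schedule $\alpha$. Restrict the derivation to $N_i$, and use the rules of $R_{3-i}(\alpha)$ for the atoms attributed to the other side. The result is the required derivation of $N_i$.

Conversely, let $\alpha$ and the two derivations be given. Take the rules of $\Pi_1\cup\Pi_2$ with head in $N$ and negative body disjoint from $N$, and delete their negative bodies. Let $D\subseteq N$ be the least model of the result. We must show that $D=N$.

Suppose that $N_i\not\subseteq D$, and consider the first atom outside $D$ in the derivation of $N_i$. The positive body of its rule lies in $D$. If the rule were in $\Pi_i$, its negative body would lie in $V_i\setminus N_i$, hence outside $N$, and the atom would be in $D$. So the rule is in $R_{3-i}(\alpha)$. It follows that some block is not contained in $D$, and that the first such block is owned by side $3-i$. But then $N_{3-i}\not\subseteq D$ as well, and the same argument shows that this block is owned by side $i$. This is a contradiction.
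\end{proof}

From now on, if $\Pi'$ is a part of a program $\Pi$, then $\Pi'[M]$ is formed using the literals that are external in $\Pi$. To treat MCS together with RAS, we regard no literal as external under MCS. In both cases, $M$ is intended iff it is an MCS of $\Pi[M]$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The table first lists, for $i=1,2$, the reachability relation on $K$ in the dependency graph of $\Pi_i$. This takes $2k^2$ bits, and each side checks its own relation. By adding the other relation to its graph, each side can tell which of its literals are external in $\Pi_1\cup\Pi_2$.

For $M_i\subseteq N_i\subseteq V_i$, say that $N_i$ \emph{realizes} a schedule $\alpha$ if $\dom\alpha=N_i\cap K$ and $N_i$ is consistently supported by $\Pi_i[M_i]\cup R_{3-i}(\alpha)$. Let $X_i^0$ be the set of schedules realized by $M_i$, and let $X_i^1$ be the set of those realized by some proper superset of $M_i$. By Lemma~\ref{lem:glue}, $M_1$ and $M_2$ are the restrictions of one intended set iff
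\[
X_1^0\cap X_2^0\neq\emptyset\qquad\text{and}\qquad
X_1^0\cap X_2^1=X_1^1\cap X_2^0=X_1^1\cap X_2^1=\emptyset .
\]
Indeed, the first condition says that they agree on $K$ and that their union $M$ is consistently supported by $(\Pi_1\cup\Pi_2)[M]$. The second then says that no proper superset of $M$ is.

The table also lists $X_1^0$ and $X_1^1$, in at most $8F_k$ bits. Side $1$ checks that they arise from some $M_1$ satisfying $Q_1$. Side $2$ checks that the displayed conditions hold for some $M_2$ satisfying $Q_2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
(a) The table names a schedule $\alpha$. Side $i$ looks for a set $M_i\subseteq V_i$ that satisfies $Q_i$, has $M_i\cap K=\dom\alpha$, and is consistently supported by $\Pi_i\cup R_{3-i}(\alpha)$. For answer sets, $M_i$ must also be a model of the rules and constraints of $\Pi_i$. Lemma~\ref{lem:glue} gives correctness.

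(b) Side $i$ looks for a model $M_i\subseteq V_i$ of $\Pi_i$ that satisfies $Q_i$. Call $N_i\subseteq M_i$ a \emph{submodel} if it is a model of $\Pi_i$ or, in the case of answer sets, of the reduct $\Pi_i^{M_i}$. The table lists the common value of $M_i\cap K$, and the family of the sets $N_1\cap K$ for the proper submodels $N_1$. Side $1$ checks this family. Side $2$ checks that no submodel $N_2$ has $N_2\cap K$ in the family, and that no proper submodel has $N_2\cap K=M_2\cap K$. Together these conditions express the minimality of $M_1\cup M_2$.

(c) Each side checks that its query has only negative literals.
\end{proof}

\subsection{Programs on which all RAS-like semantics agree}

A \emph{network} $P$ is a positive program whose atoms are of three kinds: \emph{inputs} $x,\bar x$, \emph{switches} $y,\bar y$, and \emph{internal} atoms. Only internal atoms occur in heads, and one of them is the \emph{goal} $g$. A \emph{setting} of the inputs, or of the switches, contains exactly one atom of each pair. The network \emph{accepts} a setting $\xi$ of the inputs if $g$ is in the least model of $P\cup\xi\cup\sigma$ for some setting $\sigma$ of the switches. Otherwise it \emph{rejects} $\xi$.

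We turn $P$ into a program $\Pi(P)$ by combining saturation \cite{EG95} with the ternary odd cycle. Indices $j$ are taken modulo $3$. For each $j$, introduce an atom $s_j$ and copies $y_j,\bar y_j$ of all switches, and let $G_j$ be the set of these atoms. Let $c_j$ abbreviate the condition ``$s_j,\no s_{j+1}$''. In any set of atoms, at most one $c_j$ is true. Let $U$ consist of the internal atoms and the switches. The program $\Pi(P)$ consists of $P$ and the following rules, for all inputs, switches and indices:
\begin{align}
&x\ar\no\bar x. && \bar x\ar\no x. \label{r:in}\\
&s_j\ar\no s_{j+1}. \label{r:cyc}\\
&y_j\ar c_j,\no\bar y_j. && \bar y_j\ar c_j,\no y_j. \label{r:guess}\\
&y\ar y_j. && \bar y\ar\bar y_j. \label{r:copy}\\
&u\ar g.\quad(u\in U\setminus\{g\}) && u\ar g,c_{j+1}.\quad(u\in G_j) \label{r:sat}
\end{align}
The purpose of the cycle is that a failed guess made in $G_j$ is absorbed by a successful guess made in $G_{j+1}$.

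\begin{lemma}\label{lem:absorb}
Let $M$ be consistently supported by $\Pi(P)$. The inputs in $M$ are contained in some setting, and for every such setting $\xi$ the following hold.
\begin{itemize}
\item[(i)] If $g\in M$, then $P$ accepts $\xi$.
\item[(ii)] If $g\notin M$ and $P$ accepts $\xi$, then $M$ is a proper subset of an answer set.
\end{itemize}
\end{lemma}

\begin{proof}
The rules \eqref{r:in} are the only ones for the inputs, so $M$ does not contain both $x$ and $\bar x$.

(i) Consider a derivation of $M$ up to the atom $g$. This part uses no rule \eqref{r:sat}. All copies of switches in it therefore come from \eqref{r:guess}, for the single index $j$ with $c_j$ true in $M$. No two of them are complementary. So the switches in this part are contained in a setting $\sigma$, and $g$ is in the least model of $P\cup\xi\cup\sigma$.

(ii) A derivation of $M$ uses no rule \eqref{r:sat}. By \eqref{r:cyc}, $M$ contains at most one of $s_0,s_1,s_2$. By \eqref{r:guess}, it follows that $M\subseteq\xi\cup U\cup G_j$ for some $j$. Let $\sigma$ witness that $P$ accepts $\xi$, let $\sigma_{j+1}$ be its copy in $G_{j+1}$, and put
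\[
N=\xi\cup U\cup G_j\cup\{s_{j+1}\}\cup\sigma_{j+1}.
\]
Then $M\subseteq N$ and $g\in N\setminus M$. In $N$, the condition $c_{j+1}$ is true, while $c_j$ and $c_{j+2}$ are false.

To derive $N$, we obtain $\xi$, $s_{j+1}$, $\sigma_{j+1}$ and $\sigma$ by \eqref{r:in}--\eqref{r:copy}. We then reach $g$ by the rules of $P$, and obtain the remaining atoms by \eqref{r:sat}.

To see that $N$ is a model, consider the atoms outside it. An input outside $\xi$ is blocked by its complement. For an atom of $G_{j+1}\setminus N$, rule \eqref{r:guess} is blocked by its complement, and rule \eqref{r:sat} needs $c_{j+2}$. For an atom of $G_{j+2}$, rule \eqref{r:cyc} is blocked by $s_j$, rule \eqref{r:guess} needs $c_{j+2}$, and rule \eqref{r:sat} needs $c_j$. So $N$ is an answer set.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\SEM$ be RAS-like. Suppose that $P$ has no inputs, or that $\SEM$ is MCS, or that $\SEM$ enjoys Relevance. Then $\que\no g$ succeeds in $\Pi(P)$ iff $P$ rejects some setting of the inputs. Under RAS, the same holds for the query $\que q$ in $\Pi(P)\cup\{q\ar\no g.\}$, where $q$ is a fresh atom.
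\end{lemma}

\begin{proof}
Suppose that $P$ accepts every setting. By (S) and Lemma~\ref{lem:absorb}(ii), an intended set without $g$ would be a proper subset of an answer set. This is excluded by (X) and (A), so the query fails.

Suppose that $P$ rejects $\xi$. By Lemma~\ref{lem:absorb}(i), no consistently supported set contains $\xi\cup\{g\}$. If there are no inputs, then $\xi=\emptyset$, and the query succeeds by (E) and (S). Under MCS it succeeds because $\xi$ is consistently supported and so extends to an MCS.

Under Relevance, let $\Pi'=\Pi(P)\cup\{t\ar\xi.\}$, where $t$ is fresh. The program $\rel(\Pi';t)$ consists of \eqref{r:in} and the new rule, and it has the answer set $\xi\cup\{t\}$. By (X) and Relevance, some intended set $M$ of $\Pi'$ contains $t$. By (S), $M\setminus\{t\}$ contains $\xi$ and is consistently supported by $\Pi(P)$. Hence $g\notin M$, and $\que\no g$ succeeds in $\Pi'$. Since $\rel(\Pi';g)=\rel(\Pi(P);g)$, it also succeeds in $\Pi(P)$.

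For the last claim, $\{q\}$ is a component on which no other atom depends. Under RAS, $q$ is added to exactly those intended sets that omit $g$.
\end{proof}

\subsection{The lower bound}

Let $[h]=\{1,\dots,h\}$ be a set of atoms, and let $\alpha$ be a schedule with domain $[h]$. Let $A(\alpha)$ be the union of the blocks owned by side $1$, and put
\[
I(\alpha)=\{(a,b):\ a\in A(\alpha),\ b\notin A(\alpha),\ \text{the block of $b$ precedes the block of $a$}\}.
\]
This describes $\alpha$ as an acyclic orientation of a complete bipartite graph. Such orientations are counted in \cite{CGRS}.

\begin{lemma}\label{lem:code}
For $h\ge4$ there is a set $\C_h$ of at least $F_h/h^3$ schedules with domain $[h]$, computable in time polynomial in $F_h$, such that for all $\alpha,\beta\in\C_h$:
\begin{itemize}
\item[(a)] $0<|A(\alpha)|=|A(\beta)|<h$;
\item[(b)] if $\alpha\neq\beta$, then $I(\alpha)\not\subseteq I(\beta)$;
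\item[(c)] the least model of $R_1(\alpha)\cup R_2(\beta)$ is $[h]$ iff $\alpha=\beta$.
\end{itemize}
\end{lemma}

\begin{proof}
There are $F_h$ schedules with domain $[h]$ whose first block is owned by side $2$. Each is determined by $I(\alpha)$. Indeed, $A(\alpha)$ is the set of first coordinates of $I(\alpha)$, so we know the relative order of any two atoms with different owners. The blocks are then recovered one by one: the next block consists of the remaining atoms of its owner that precede all remaining atoms of the other side.

The pair $(|A(\alpha)|,|I(\alpha)|)$ takes at most $h\cdot h^2$ values. Let $\C_h$ be a largest class on which it is constant. Distinct sets of the same size are incomparable, which gives (b). For $h\ge4$ we have $F_h>h^3$, so $|\C_h|\ge2$. Only one schedule has $A(\alpha)=\emptyset$, and none has $A(\alpha)=[h]$. This gives (a).

If $\alpha=\beta$, the blocks are derived in order. Conversely, suppose that all of $[h]$ is derived. Every atom is then a head, so $A(\beta)\subseteq A(\alpha)$, and the two sets are equal by (a). Each atom thus has exactly one rule. If $\alpha\ne\beta$, take $(a,b)\in I(\alpha)\setminus I(\beta)$. The rule for $a$ has $b$ in its body, and the rule for $b$ has $a$ in its body. Neither atom is derived, a contradiction.
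\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $h=k-4$ and $K=[h]\cup\{g,s_0,s_1,s_2\}$. Give each side $i$ its own switches, enough to assign a distinct setting $\sigma_i(\alpha)$ to every $\alpha\in\C_h$. For $X\subseteq\C_h$, let $P_i(X)$ consist of the rules of $R_i(\alpha)$ for all $\alpha\in X$, each with $\sigma_i(\alpha)$ added to its body. Consider the network without inputs
\[
P=P_1(X_1)\cup P_2(X_2)\cup\{g\ar[h].\}.
\]
A setting of the switches enables at most one schedule on each side. By Lemma~\ref{lem:code}(a), one side alone cannot derive $[h]$. By Lemma~\ref{lem:code}(c), $P$ therefore accepts iff $X_1\cap X_2\neq\emptyset$.

Let $\Pi_1$ consist of the rules of $\Pi(P)$ that mention a switch of side $1$ or a copy of one. Let $\Pi_2$ consist of the other rules. This is a cut over $K$, and $\Pi_i$ depends only on $X_i$. Take $Q_1=\emptyset$ and $Q_2=\{\no g\}$. By Lemma~\ref{lem:transfer}, the query succeeds iff $X_1\cap X_2=\emptyset$. For an atomic query under RAS, add $q\ar\no g$ to $\Pi_2$ and take $Q_2=\{q\}$.

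We finish with the usual fooling set for disjointness \cite{KN97}. For each $X\subseteq\C_h$, choose a table that both sides accept on the pair $(X,\C_h\setminus X)$. Suppose that two distinct sets $X,X'$ receive the same table, say with $X\not\subseteq X'$. Then both sides accept this table on $(X,\C_h\setminus X')$, where the query fails. So there are $2^{|\C_h|}$ distinct tables, and the number of bits is at least
\[
|\C_h|\ \ge\ \frac{F_{k-4}}{k^3}\ \ge\ \frac{F_k}{(2k)^4\,k^3}\ =\ \frac{F_k}{16k^7}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trans}]
Write $f=f(k)$. Composing the translation with a scheme of Proposition~\ref{prop:small}, for the empty query, gives a scheme for the RAS-like semantics. For disjunctive programs, Theorem~\ref{thm:lower} yields $f+2^f\ge F_k/(16k^7)$, and we use $F_k\ge k!$. For normal programs it yields $f\log_2f+3\ge F_k/(16k^7)$. Here either $f\ge F_k$ or $\log_2f\le k\log_2k$, and the claim follows in both cases.
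\end{proof}

\section{Proofs from Section~\ref{sec:time}}

\subsection{From queries to satisfiability}

\begin{proof}[Proof of Theorem~\ref{thm:tosat}]
Assign each rule to one node whose bag contains its atoms, and let $\Pi^t$ be the set of rules assigned to $t$. Let $\Pi^{\le t}$ and $V^{\le t}$ be the unions of the sets $\Pi^{t'}$ and $\chi(t')$ over the subtree of $t$. Let $K_t$ be the intersection of $\chi(t)$ with the bag of the parent of $t$. At the root $r$, put $K_r=\emptyset$.

A \emph{label} of $t$ is a pair $(\alpha,\varepsilon)$, where $\alpha$ is a schedule over $K_t$ and $\varepsilon\in\{0,1\}$. Fix $M\subseteq S_\Pi$. The label \emph{holds} at $t$ if there is a set $N$ with $M\cap V^{\le t}\subseteq N\subseteq V^{\le t}$ and $N\cap K_t=\dom\alpha$, such that $N$ is consistently supported by $\Pi^{\le t}[M]\cup R_2(\alpha)$, and $\varepsilon=1$ iff $N\ne M\cap V^{\le t}$. Thus $M$ is intended iff, at the root, $(\emptyset,0)$ holds and $(\emptyset,1)$ does not.

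Call a label $(\alpha,\varepsilon)$ of $t$ and labels $(\alpha_c,\varepsilon_c)$ of its children $c$ \emph{compatible} if some set $Z$ with $M\cap\chi(t)\subseteq Z\subseteq\chi(t)$ satisfies the following:
\begin{itemize}
\item $Z\cap K_t=\dom\alpha$, and $Z\cap K_c=\dom\alpha_c$ for each child $c$;
\item $Z$ is consistently supported by $\Pi^t[M]\cup R_2(\alpha)\cup\bigcup_cR_1(\alpha_c)$;
\item $\varepsilon=1$ iff $Z\neq M\cap\chi(t)$ or some $\varepsilon_c$ is $1$.
\end{itemize}
Apply Lemma~\ref{lem:glue} once for each child $c$, with $\Pi^{\le c}[M]$ as side $1$, all remaining rules as side $2$, and $K_c$ as the shared atoms. This shows that a label holds at $t$ iff it is compatible with some labels that hold at the children. Compatibility depends on $M$ only through $B=M\cap\chi(t)$, and it can be tested by trying all sets $Z$.

The variables of the formula are the atoms, which describe $M$, together with variables $u_{t,\alpha,\varepsilon}$ and $m_{t,\alpha}$. For $B\subseteq\chi(t)$, let $[B]_t$ be the conjunction of literals expressing $M\cap\chi(t)=B$. There are three groups of clauses.
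\begin{enumerate}
\item The literals of the query, as unit clauses.
\item The clause $\neg u_{r,\emptyset,1}$ and, for all $t$, $B$ and labels compatible under $B$, the clause
$[B]_t\wedge\bigwedge_cu_{c,\alpha_c,\varepsilon_c}\to u_{t,\alpha,\varepsilon}$.
\item The clause $\bigvee_\alpha m_{t,\alpha}$ for each $t$ and, for all $t$, $B$ and labels $(\alpha,0)$, $(\alpha_c,0)$ not compatible under $B$, the clause
$[B]_t\wedge\bigwedge_cm_{c,\alpha_c}\to\neg m_{t,\alpha}$.
\end{enumerate}
For fixed $M$, the implications of group 2 are Horn clauses whose least model consists of the labels that hold. So group 2 is satisfiable iff $(\emptyset,1)$ does not hold at the root. Group 3 is satisfiable iff one can choose a label $(\alpha,0)$ at every node, compatibly everywhere. This means that $(\emptyset,0)$ holds at the root. Hence the formula is satisfiable iff the query succeeds.

Each node has fewer than $12F_{k+1}$ new variables. Adding those of $t$ and of its children to $\chi(t)$ gives a tree decomposition with bags of size at most $k+1+36F_{k+1}\le37F_{k+1}$. The time bound follows from $2^k\le F_{k+1}$.
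\end{proof}

\subsection{From satisfiability to queries}

As in lower bounds for quantified formulas \cite{LM17}, the network searches for an error in a proposed satisfying assignment. We first describe the search abstractly.

An \emph{instruction tree} is a rooted tree made of \emph{points} joined by \emph{instructions}. Each instruction has one entry point, and each point is the entry of at most one instruction. A \emph{fork} has two exit points. The other instructions have one exit point and are of the forms
\[
\mathit{start}(\gamma,z),\qquad \mathit{stop}(\gamma,z),\qquad \mathit{erase}(\gamma),
\]
where $\gamma\in\C_h$ and $z$ is an input. A \emph{run} under a setting $\xi$ is a downward path from an instruction $\mathit{start}(\gamma,z)$ to an instruction $\mathit{stop}(\gamma,z')$ with the same $\gamma$, such that $z,z'\in\xi$ and the path contains no $\mathit{erase}(\gamma)$.

We associate a network with the tree. It has internal atoms $g$ and $d$, and two \emph{control atoms} $e_p,f_p$ for each point $p$. Intuitively, $e_p$ says that the search reaches $p$ before the run begins, and $f_p$ says that it reaches $p$ during the run. For the root point, $e_p$ is a fact. Each point $p$ also has a set $W_p$ consisting of one \emph{copy} of every $a\in[h]$. Only erase instructions introduce new copies; all others have the same copies at their entry and exits. We write $R_i(\gamma)_p$ for $R_i(\gamma)$ with every atom replaced by its copy in $W_p$.

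Each fork, start and stop has its own pair of switches $y,\bar y$. With $p$ as the entry and $p',p''$ as the exits, the rules are as follows.
\begin{itemize}
\item A fork has the rules
\[
e_{p'}\ar e_p,y.\qquad f_{p'}\ar f_p,y.\qquad e_{p''}\ar e_p,\bar y.\qquad f_{p''}\ar f_p,\bar y.
\]
\item The instruction $\mathit{start}(\gamma,z)$ has the rules of $R_1(\gamma)_p$ with $e_p,y$ added to their bodies, and
\[
e_{p'}\ar e_p,\bar y.\qquad f_{p'}\ar f_p.\qquad f_{p'}\ar e_p,y,z.\qquad d\ar e_p,y,W_p.
\]
\item The instruction $\mathit{stop}(\gamma,z)$ has the rules of $R_2(\gamma)_p$ with $f_p,y$ added to their bodies, and
\[
e_{p'}\ar e_p.\qquad f_{p'}\ar f_p,\bar y.\qquad g\ar f_p,y,z,d,W_p.
\]
\item The instruction $\mathit{erase}(\gamma)$ has the rule $e_{p'}\ar e_p$ and a sequence of \emph{tests}, one for each pair $(a,b)\notin I(\gamma)$ of distinct elements of $[h]$. Each test has its own switches $y,\bar y$. It replaces the current copies $a^-,b^-$ of $a,b$ by new copies $a^+,b^+$, and it has the rules
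\begin{gather*}
f_{p'}\ar f_p,y.\qquad a^+\ar a^-,b^-.\qquad b^-\ar b^+.\\
a^+\ar a^-,\bar y.\qquad a^-\ar a^+,\bar y.\qquad b^+\ar b^-,\bar y.
\end{gather*}
The copies before the first test are $W_p$, and those after the last are $W_{p'}$.
\end{itemize}
A test is \emph{on} if the setting contains its switch $y$. A test that is off passes both atoms in both directions. A test that is on passes $b$ only upwards, and passes $a$ only downwards and only after $b$.

\begin{lemma}\label{lem:run}
The network of an instruction tree accepts $\xi$ iff there is a run under $\xi$.
\end{lemma}

\begin{proof}
Suppose that there is a run, with schedule $\alpha$. Set the forks so that they lead from the root to its stop. Choose $y$ at its start and its stop, and $\bar y$ at all other starts and stops. Turn a test on iff its pair is in $I(\alpha)$. Every $\mathit{erase}(\gamma)$ on the run has $\gamma\ne\alpha$, so by Lemma~\ref{lem:code}(b) one of its tests is on. Hence $e_p$ is derived at the start, and $f_p$ is derived at the stop.

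We show by induction on the blocks of $\alpha$ that, for each atom, all its copies between the start and the stop are derived. Let $a\in A(\alpha)$. Its copy at the start is derived by $R_1(\alpha)$ from copies of earlier blocks. It then passes downwards through every test. Indeed, a test that is on and involves $a$ has a pair $(a,b)\in I(\alpha)$, so $b$ is in an earlier block and $b^-$ is derived. Now let $b\notin A(\alpha)$. Its copy at the stop is derived by $R_2(\alpha)$. It passes upwards through every test, since a test that is on can involve $b$ only as its second atom. This completes the induction, and $d$ and $g$ follow.

Conversely, suppose that $g$ is derived under some setting of the switches. Fix a derivation of the least model, and write $u<v$ if $u$ occurs in it before $v$.

\emph{Control.} Call a start \emph{active} if its $e_p$ and $y$ hold, and a stop \emph{active} if its $f_p$ and $y$ hold. By induction from the root, the derived control atoms lie on a single downward path, one at each point, with the atoms $e_p$ before the atoms $f_p$. No $e_p$ is derived below an active start, and no control atom is derived below an active stop. So at most one start and one stop are active. Since $g$ is derived, there is an active $\mathit{start}(\alpha,z)$ above an active $\mathit{stop}(\beta,z')$, with $z,z'\in\xi$. Every erase between them has a test that is on. Write $a^\top$ and $a^\bot$ for the copies of $a$ at this start and this stop. All these copies are derived, because $d$ and $g$ are.

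\emph{Directions.} The copies of an atom $a$ form a tree, in which $a^-$ and $a^+$ are adjacent for each test involving $a$. Every test rule for a copy has an adjacent copy in its body. So the earliest derived copy of $a$ comes from $R_1(\alpha)$ or from $R_2(\beta)$. This gives $A(\beta)\subseteq A(\alpha)$, and by Lemma~\ref{lem:code}(a) both are the same set $A$.

Each atom therefore has a single \emph{source}, namely $a^\top$ for $a\in A$ and $b^\bot$ for $b\notin A$, and the source is derived by its rule in $R_1(\alpha)$ or $R_2(\beta)$. Every other derived copy is obtained from an earlier adjacent copy. Following these steps backwards gives a simple path that ends at the source, and a tree has only one such path. Hence, between the start and the stop, the copies of $a\in A$ are derived from one another downwards, and those of $b\notin A$ upwards. In particular, $a^\top\le a^\bot$ and $b^\bot\le b^\top$.

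\emph{The schedules agree.} If $\alpha\neq\beta$, take $(a,b)\in I(\alpha)\setminus I(\beta)$. The rules of the two sources give $b^\top<a^\top$ and $a^\bot<b^\bot$. Then $b^\top<a^\top\le a^\bot<b^\bot\le b^\top$, which is impossible. So $\alpha=\beta$.

\emph{The schedule is not erased.} Consider a test $(a,b)$ between the start and the stop that is on. Its rules containing $\bar y$ are not applicable. So $a^-$ is not obtained from $a^+$, and $b^+$ is not obtained from $b^-$. It follows that $a\in A$ and $b\notin A$. The copy $a^+$ must then come from the rule $a^+\ar a^-,b^-$, which gives $b^\bot\le b^-<a^+\le a^\bot$. Hence $a$ is not in the body of the rule for $b$ in $R_2(\alpha)$; that is, $(a,b)\in I(\alpha)$. So the test does not belong to an instruction $\mathit{erase}(\alpha)$.

Since every erase between the start and the stop has a test that is on, none of them is $\mathit{erase}(\alpha)$. The path from the start to the stop is therefore a run.
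\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fromsat}]
We have $h\ge5$ and $|\C_h|\ge2(w+1)$. By the minimality of $h$,
\begin{equation}\label{eq:h}
h!\le F_h\le2hF_{h-1}<4h^4(w+1).
\end{equation}
So $\C_h$ can be computed in polynomial time.

Colour the variables of $\varphi$ with $w+1$ colours, greedily from the root, so that the variables in each bag have distinct colours. Assign distinct schedules of $\C_h$ to the pairs consisting of a colour and a sign. This gives each literal $\ell$ a schedule $\gamma(\ell)$. Assign each clause to a node whose bag contains its variables.

The inputs are a pair $x,\bar x$ for each variable $x$, and a pair $v_{C,\ell},\bar v_{C,\ell}$ for each literal $\ell$ of each clause $C$. The input $v_{C,\ell}$ says that $C$ \emph{selects} $\ell$. Let $z_\ell$ be the input saying that $\ell$ is false: it is $\bar x$ for $\ell=x$, and $x$ for $\ell=\neg x$. Build an instruction tree by replacing each node $t$ of the decomposition with the following sequence:
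\begin{enumerate}
\item for each variable whose topmost bag is $\chi(t)$, and for each of its two literals $\ell$, the instruction $\mathit{erase}(\gamma(\ell))$ followed at once by $\mathit{start}(\gamma(\ell),z_\ell)$;
\item for each clause $C$ assigned to $t$, and for each $\ell\in C$, the instruction $\mathit{stop}(\gamma(\ell),v_{C,\ell})$;
\item a fork, if $t$ has two children.
\end{enumerate}
Let $P$ be the network of this tree, together with the rule $g\ar\{\bar v_{C,\ell}:\ell\in C\}$ for each clause $C$.

Consider the stop for $(C,\ell)$. The start for $\ell$ lies above it. All instructions between the two come from nodes whose bags contain the variable of $\ell$. By the colouring, none of them is a start or an erase with schedule $\gamma(\ell)$. Any higher start with this schedule is separated from the stop by the $\mathit{erase}(\gamma(\ell))$ that precedes the start for $\ell$. So there is a run under $\xi$ iff some clause selects a false literal.

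The atom $g$ occurs in no body of $P$. By Lemma~\ref{lem:run}, $P$ therefore rejects $\xi$ iff every clause selects a literal and all selected literals are true. Such a setting exists iff $\varphi$ is satisfiable. By Lemma~\ref{lem:transfer}, the program $\Pi(P)$ answers the query as required.

It remains to bound the width. Take one bag for each fork, start, stop and test, arranged as in the instruction tree. The bag contains:
\begin{itemize}
\item the $h$ current copies and, for a test, its two new copies;
\item the control atoms at the entry and exits of the instruction, which number six for a fork and four otherwise;
\item its switches $y,\bar y$ and their six copies in $\Pi(P)$;
\item the five atoms $g,d,s_0,s_1,s_2$;
\item the two inputs of the variable, or the at most six inputs of the clause, that gave rise to the instruction, if any.
\end{itemize}
Every rule of $\Pi(P)$ lies in a bag, and the bags containing any one atom are connected. A test has at most $h+21$ atoms in its bag, a start or a fork at most $h+19$, and a stop at most $h+23$. So the width is at most $h+22$. For the atomic query, attach one more bag $\{q,g\}$.
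\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
Consistent support can be tested in polynomial time. Under RAS and MCS we may therefore guess $M$ and check its maximality with an NP oracle, which gives membership in $\Sigma_2^p$.

For hardness, consider the $\Sigma_2^p$-complete problem of deciding $\exists X\,\forall Y\,\neg\psi$, with $\psi$ in CNF. Take inputs for $X$ and switches for $Y$, and identify each literal with the corresponding atom. The network has a rule $a_C\ar\ell$ for each literal $\ell$ of each clause $C$, and the rule $g\ar\{a_C:C\in\psi\}$. It rejects some setting iff the quantified formula is true, so Lemma~\ref{lem:transfer} applies.

The algorithm follows from Theorem~\ref{thm:tosat} and \cite{SS10}. For (a) and (b), apply Theorem~\ref{thm:fromsat} and put $k=h+22$. By \eqref{eq:h},
\[
F_k\le(2k)^{22}F_h=O\bigl(k^{26}(w+1)\bigr).
\]
As $k$ tends to infinity with $w$, we get $F_k/k^{27}=o(w)$, which proves (a). For (b), put all $v$ variables of a 3-CNF formula in one bag. Then \eqref{eq:h} gives $k\log k=O(\log v)$. The supposed algorithm would solve 3-SAT in time $2^{v^{o(1)}}n^{O(1)}$, and hence every problem in NP in time $2^{n^{o(1)}}$.
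\end{proof}

\end{document}
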